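# Odd operators, uniform convexity and reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baillon, Bruck and Reich proved that in a uniformly convex Banach space the averaged iterates of an odd nonexpansive selfmapping of a closed convex symmetric set converge strongly. We show that reflexivity is neither necessary nor sufficient for this conclusion. It holds in a certain nonreflexive space. On the other hand, even weak convergence fails for some uniformly smooth norms arbitrarily close to the norm of $\ell_2$, and for some equivalent norm on every infinite dimensional Banach space. We also prove a converse to Kohlenbach's quantitative version of the theorem: for $1<p<\infty$, these iterations have a common rate of metastability on the unit ball of $L^p(X)$ if and only if $X$ is uniformly convex.

**Keywords:** Odd operators, nonexpansive mappings, uniform convexity, reflexivity, renorming, metastability.

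**Mathematics Subject Classification (2020):** 47H09; 47H10; 46B03; 46B20

## 1 Introduction

Let $X$ be a real Banach space. For a selfmapping $T$ of a convex subset of $X$ and $\lambda\in(0,1)$ put $T_\lambda:=(1-\lambda)I+\lambda T$. We say that $X$ has property (BBR) if $(T_\lambda^nx)$ converges strongly whenever $C=-C\subseteq X$ is closed and convex, $T:C\to C$ is odd and nonexpansive, $x\in C$ and $\lambda\in(0,1)$.

By a theorem of Baillon, Bruck and Reich [1], together with Ishikawa's theorem [12] on the asymptotic regularity of $T_\lambda$, uniformly convex spaces have (BBR). Oddness cannot be omitted, even in Hilbert space [10]. It can, however, be replaced by the condition
$$(W):\ \forall x,y\in C\ (\|Tx+Ty\|\le\|x+y\|),$$
see [20, 24, 14].

Kohlenbach [14] showed that this convergence has a bound on its metastability which is independent of $T$. We call $\Phi$ a *uniform rate* for $X$ if, for all $C,T,x$ as in (BBR) with $\|x\|\le1$, the sequence $x_n:=T_{1/2}^nx$ satisfies
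$$\forall\varepsilon>0\ \forall g:\mathbb N\to\mathbb N\ \exists n\le\Phi(\varepsilon,g)\ \forall i,j\in[n;n+g(n)]\ (\|x_i-x_j\|<\varepsilon).$$
Here $[n;m]:=\{n,\dots,m\}$. Theorem 2.5 of [14] computes a uniform rate from a modulus of uniform convexity.

In this paper we ask how much geometry these results need. Two facts point to reflexivity. For linear $T$, the mean ergodic theorem gives convergence in every reflexive space. Moreover, the proof in [1] only uses that a sequence of unit vectors with $\|x_n+x_m\|\to2$ converges. This property implies reflexivity, and by Odell and Schlumprecht [17] every separable reflexive space has it after renorming. Nevertheless, we obtain the following results.

1. **Reflexivity is not necessary.** There is a nonreflexive space with (BBR) (theorem 2.10).

2. **Reflexivity is not sufficient.** There are uniformly smooth norms on $\ell_2$, arbitrarily close to the usual one, for which the averaged iterates of an odd nonexpansive mapping need not converge even weakly (corollary 2.4). The same happens for some equivalent norm on every infinite dimensional space, which can be taken locally uniformly convex if the space is separable, and for every equivalent norm on a space containing $\ell_1$ (corollary 2.6).

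3. **Uniform rates force uniform convexity.** For $1<p<\infty$, the space $L^p(X)$ has a uniform rate if and only if $X$ is uniformly convex. A modulus can be read off from the values of the rate at a single quadratic function $g$ (theorem 2.3). The space $X$ itself has a uniform rate in some equivalent norm if and only if it is superreflexive (corollary 2.6).

The second result also shows that uniform convexity cannot be dropped from Reich's weak convergence theorem [23]. It contrasts with the recent theorem that fixed points of nonexpansive selfmappings of bounded closed convex sets exist in every reflexive space [18].

The closest precursor of the first result that we know of is the nonreflexive space of Fonf, Lin and Wojtaszczyk [9], on which all linear contractions of the whole space are mean ergodic. Our mappings are nonlinear and may be defined on an arbitrary closed convex symmetric subset. Nonreflexive spaces with the fixed point property were found by P.K. Lin [15] and, by a rigidity argument in $c_0$, in [25]. A linear precursor of our statement on superreflexivity is due to Brunel and Sucheston [4].

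Our proofs borrow several known devices. Lemma 2.2 combines Hundal's curve [11] with polarization (see [2]). Theorem 2.5 was suggested by the injectivity of surfaces glued from $\ell_1$-quadrants (see [8]). The nonreflexive space is a renorming of a space of Pisier and Xu [22]. Its norm uses a coding in the spirit of Maurey and Rosenthal [16], and its analysis uses Bruck's induction over convex combinations [3] and interlacing tuples as in Kalton [13].

## 2 Results

**Notation:** $B_X$ is the closed unit ball of $X$ and $[a,b]$ is the segment joining two vectors. For $t\ge0$ put $[s]_t:=\max\{-t,\min\{s,t\}\}$. For $j\ge1$ and $\lambda\in(0,1)$ define
$$c_j:=2^{-j^2},\qquad N_j:=\lceil j/(\lambda c_j)\rceil.$$

We use the following *gluing principle*. A mapping which is $K$-Lipschitz on each of two closed sets covering a Banach space is $K$-Lipschitz. Indeed, a segment from one set to the other meets their intersection.

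**Lemma 2.1.** *Let $S_1,S_2,\ldots:X\to X$ be nonexpansive with $S_j0=0$, and put $G:=I+\sum_jc_j(S_j-I)$. Let $a_j,b_j\in B_X$ and $1\le J\le K$. Assume that for $J\le j<K$ and all $x\in[a_j,b_j]$*
$$\|S_jx-b_j\|\le c_{j+1}\quad\text{and}\quad\|S_ix-x\|\le c_{j+1}\ \ (i<j).\tag{1}$$
*Then $G$ is nonexpansive and*
$$\|G_\lambda^{N_J+\dots+N_{K-1}}a_J-a_K\|\le\sum_{j=J}^{K-1}\big(2^{2-j}+\|b_j-a_{j+1}\|\big).$$

**Proof:** Since $\sum c_j<1$, the mapping $G$ is a convex combination of nonexpansive mappings. For $x\in[a_j,b_j]$ we have
$$\|Gx-x-c_j(b_j-x)\|\le c_{j+1}+2\sum_{i>j}c_i\le4c_{j+1}.$$
So $z_n:=b_j+(1-\lambda c_j)^n(a_j-b_j)$ satisfies $\|G_\lambda z_n-z_{n+1}\|\le4\lambda c_{j+1}$. Hence
$$\|G_\lambda^{N_j}a_j-b_j\|\le4\lambda N_jc_{j+1}+2e^{-j}\le4j4^{-j}+2e^{-j}\le2^{2-j}.$$
As $G_\lambda$ is nonexpansive, the errors for successive $j$ add up. □

Let $\Omega:=\mathbb R^{\mathbb N}$ carry the standard Gaussian product measure. As a measure space it is isomorphic to $[0,1]$, so we may take $L^p(X)=L^p(\Omega;X)$.

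**Lemma 2.2.** *There are $G:L^1(\Omega)\to L^1(\Omega)$ with $G0=0$ and a function $y_*$ with $|y_*|\le1$ such that:*

1. *$\int\psi(Gy-Gz)\le\int\psi(y-z)$ for all $y,z$ and all convex $\psi:\mathbb R\to[0,\infty)$.*
2. *For every $\lambda\in(0,1)$ there are $n_0<n_1<\cdots$, with $n_{k+2}\le n_k^2$ for large $k$, such that $\|G_\lambda^{n_k}y_*-G_\lambda^{n_l}y_*\|_1\ge\frac1{10}$ for $k\ne l$.*

**Proof:** Let $(e_k)$ be the unit vectors and put
$$\xi_{k,\beta}:=\cos\beta\,e_k+\sin\beta\,e_{k+1},\qquad y_{k,\beta}(\omega):=\tanh\langle\xi_{k,\beta},\omega\rangle,\qquad\theta_k:=\frac{\pi}{2(k^2+1)}.$$
Enumerate the pairs $(k,i)$ with $1\le i\le k^2$ lexicographically by $j=1,2,\dots$. For the $j$-th pair put
$$a_j:=y_{k,(i-1)\theta_k},\qquad b_j:=\tfrac12\big(y_{k,(i-1)\theta_k}+y_{k,(i+1)\theta_k}\big),\qquad v_j:=\xi_{k,i\theta_k+\pi/2}.$$
The reflection $\sigma_j\omega:=\omega-2\langle v_j,\omega\rangle v_j$ preserves the measure. For $\omega\in H_j:=\{\langle v_j,\cdot\rangle>0\}$, write the values of $y$ at $\omega$ and $\sigma_j\omega$ as $m+d$ and $m-d$. Let $S_jy$ take the values $m+d^+$ and $m-d^+$ at these two points, and define $G$ as in lemma 2.1.

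The mapping $d\mapsto d^+$ is nonexpansive, and $\psi(m+d)+\psi(m-d)$ is a nondecreasing function of $|d|$. So each $S_j$ satisfies claim 1, and by Jensen's inequality so does $G$.

For $y=y_{k,\beta}$, the sign of $d$ on $H_j$ is that of $\langle\xi_{k,\beta},v_j\rangle$. For $y\in[a_j,b_j]$ we therefore have $m=b_j$ and $d\le0$, so that $S_jy=b_j$. Now let $j'<j$ correspond to $(k',i')$ and put $\alpha:=i'\theta_{k'}$. For $\beta=(i\pm1)\theta_k$, the number $\langle\xi_{k,\beta},v_{j'}\rangle$ equals $\sin(\beta-\alpha)$, $\cos\alpha\cos\beta$ or $0$, according as $k-k'$ is $0$, $1$ or larger. It is nonnegative in each case, so $S_{j'}$ fixes every point of $[a_j,b_j]$. Thus (1) holds.

Differentiation gives $\|\partial_\beta y_{k,\beta}\|_1\le1$ and $\|\partial_\beta^2y_{k,\beta}\|_1\le2$. Hence
$$\sum_j\|b_j-a_{j+1}\|_1\le\sum_k(k^2\theta_k^2+\theta_k)<\infty.$$
Let $j_k$ be the index of $(k,1)$, so that $a_{j_k}=\tanh\omega_k$. Choose $J=j_{k_0}$ so large that the bound in lemma 2.1 is at most $1/20$ for all $K$. Put $y_*:=a_J$ and $n_k:=\sum_{J\le j<j_{k_0+k}}N_j$. For $k\ne l$ independence gives
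$$\|\tanh\omega_k-\tanh\omega_l\|_1\ge\|\tanh\omega_1\|_1>\tfrac15,$$
which yields the separation in claim 2. Finally, $j_k\sim k^3/3$ and so $\log_2n_k\sim k^6/9$. □

Claim 1 with $\psi(s)=(|s|-1)^+$ shows that $G$ preserves the set $\{|y|\le1\}$. By claim 2 there is an absolute constant $m_0$ such that, for $\lambda=1/2$ and
$$g_0(n):=(n+m_0)^2,$$
every interval $[n;n+g_0(n)]$ contains two of the numbers $n_k$.

**Theorem 2.3.** *Let $X$ be a Banach space and $1\le p<\infty$.*

1. *If $L^p(X)$ has (BBR), then $X$ is strictly convex.*
2. *If $\Phi$ is a uniform rate for $L^p(X)$, then $X$ is uniformly convex with modulus*
$$\eta(\varepsilon):=\frac{\varepsilon^2}{240\,(\Phi_\varepsilon+g_0(\Phi_\varepsilon))},\quad\text{where }\Phi_\varepsilon:=\Phi(\varepsilon/40,g_0).$$

*In particular, for $1<p<\infty$ the space $L^p(X)$ has a uniform rate if and only if $X$ is uniformly convex.*

**Proof:** Let $a,b\in B_X$ with $\|a-b\|\ge\varepsilon>0$, and put $u:=(a+b)/2$ and $w:=(a-b)/2$. Assume that $\|u\|\ge1-\eta$, where $0\le\eta<\varepsilon/6$. A norming functional $f$ of $u$ satisfies $|f(w)|\le\eta$. Using $f$ for $|s|\le4/\varepsilon$ and the triangle inequality for the other $s$, we get
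$$\forall s\in\mathbb R\ \big(\|u+sw\|\ge\kappa:=1-6\eta/\varepsilon\big).\tag{2}$$

On the closed subspace $Y:=\{tu+yw:t\in\mathbb R,\ y\in L^p(\Omega)\}$ of $L^p(X)$ define
$$T(tu+yw):=tu+G([y]_t)\,w\qquad(t\ge0).$$
This vanishes for $t=0$, so it extends to an odd mapping $T:Y\to Y$.

Let $t,t'\ge0$ and $\tau:=t-t'$. Pointwise, $[y]_t-[y']_{t'}$ lies in the convex hull of $y-y'$, $\tau$ and $-\tau$. So by (2)
$$\|\tau u+([y]_t-[y']_{t'})w\|_X\le\max\{\|\tau u+(y-y')w\|_X,|\tau|\}\le\kappa^{-1}\|\tau u+(y-y')w\|_X.$$
Lemma 2.2 with $\psi(s):=\|\tau u+sw\|^p$ and the gluing principle now show that $\kappa T$ is nonexpansive.

For $x:=u+y_*w\in B_Y$ we have $x_n:=T_\lambda^nx=u+(G_\lambda^ny_*)w$. Hence
$$\|x_{n_k}-x_{n_l}\|\ge\|w\|/10\ge\varepsilon/20\qquad(k\ne l).\tag{3}$$
If $X$ is not strictly convex, we can take $\eta=0$ and $\kappa=1$. This proves claim 1.

For claim 2, suppose that such $a,b$ exist for $\eta=\eta(\varepsilon)$. Let $\lambda=1/2$ and $x_n':=(\kappa T)_{1/2}^nx$. Since $\|Tx_n\|\le1$, induction gives $\|x_n'-x_n\|\le3n\eta/\varepsilon$. This is at most $\varepsilon/80$ for $n\le\Phi_\varepsilon+g_0(\Phi_\varepsilon)$. By (3), each interval $[n;n+g_0(n)]$ with $n\le\Phi_\varepsilon$ contains $i,j$ with $\|x_i'-x_j'\|\ge\varepsilon/40$. This contradicts the choice of $\Phi$.

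Conversely, if $X$ is uniformly convex and $1<p<\infty$, then $L^p(X)$ is uniformly convex [5] and has a uniform rate by [14]. □

**Corollary 2.4.** *For every $\varepsilon>0$ there is a uniformly smooth norm on $\ell_2$ with $(1+\varepsilon)^{-2}\|\cdot\|_2\le\|\cdot\|\le\|\cdot\|_2$, an odd $\|\cdot\|$-nonexpansive $U:\ell_2\to\ell_2$ and a point $z$ such that $(U_\lambda^nz)$ converges weakly for no $\lambda\in(0,1)$.*

**Proof:** Let $\nu$ be the norm on $\mathbb R^2$ whose unit ball is the sum of the Euclidean unit disc and $\{0\}\times[-\varepsilon,\varepsilon]$. It is smooth, it lies between $(1+\varepsilon)^{-1}\|\cdot\|_2$ and $\|\cdot\|_2$, and $\nu(s,t)=|s|$ for $|t|\le\varepsilon|s|$.

Take $Y,T,x_n$ from the preceding proof with $X=(\mathbb R^2,\nu)$, $p=2$, $u=(1,0)$, $w=(0,\varepsilon)$ and $\eta=0$. Give $Z:=Y\times\mathbb R$ the norm $\nu(\|x\|,s)$. Then $Z$ is a renorming of $\ell_2$ with the stated bounds. It is uniformly smooth by duality, since uniform convexity is preserved by $L^2$-sums and by sums with respect to a strictly convex absolute norm on $\mathbb R^2$ [5, 6].

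Put $z_k:=u+(\tanh\omega_{k_0+k})w$. The proof of lemma 2.2 shows that $x_{n_k}$ lies within $\varepsilon/20$ of $z_k$ in the norm of $L^1(X)$, whereas distinct $z_k$ are more than $\varepsilon/5$ apart in that norm. Let $A:=\{z_k:k\text{ even}\}$ and, with distances taken in $L^1(X)$,
$$\varphi(x):=\tfrac12\big(\operatorname{dist}(x,-A)-\operatorname{dist}(x,A)\big).$$
This function is odd and $1$-Lipschitz on $Y$. Since $\operatorname{dist}(x_n,-A)=2$, we have $\varphi(x_{n_k})\ge1-\varepsilon/40$ for even $k$ and $\varphi(x_{n_k})\le1-3\varepsilon/40$ for odd $k$.

The mapping $U(x,s):=(Tx,\varepsilon\varphi(Tx))$ is odd, and it is nonexpansive because $\|U(x,s)-U(x',s')\|=\|Tx-Tx'\|$. Write $U_\lambda^n(x_0,0)=(x_n,s_n)$ and $d_n:=s_n-\varepsilon\varphi(x_n)$. Then
$$|d_{n+1}|\le(1-\lambda)|d_n|+2\varepsilon\lambda\|Tx_n-x_n\|.$$
By Ishikawa's theorem $\|Tx_n-x_n\|\to0$. So $d_n\to0$, and $(s_n)$ diverges. □

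The next construction takes place in $X$ itself.

**Theorem 2.5.** *Let $m\in\mathbb N\cup\{\infty\}$ and let $e_i\in B_X$ $(0\le i<m+3)$ satisfy*
$$\|e_i+e_j\pm(e_k+e_l)\|\ge4-\tfrac12c_{i+2}\qquad(i<j<k<l).\tag{4}$$
*Then there is an odd nonexpansive $T:X\to X$ such that for all $\lambda\in(0,1)$ and all integers $1\le J\le K\le m$*
$$\|T_\lambda^{N_J+\dots+N_{K-1}}e_J-e_K\|\le2^{3-J}.$$

**Proof:** We may assume that $m\ge2$. For $1\le j\le m$ put $I_j:=[e_j,e_{j+1}]$ and $\eta_j:=c_{j+1}/2$. Let $x=(1-s)e_j+se_{j+1}\in I_j$ and $x'\in I_l$ with $l\ge j$. The triangle inequality and (4), for quadruples starting at $j-1$ or $j$, give
$$\|x+x'\|\ge2-2\eta_j,\qquad\|x-x'\|\ge\begin{cases}2(1-s)-\eta_j,&l=j+1,\\2-\eta_j,&l\ge j+2.\end{cases}\tag{5}$$
For $k\ge1$ define the following $1$-Lipschitz functions on $X$, where $\operatorname{dist}(x,\emptyset):=\infty$:
$$\begin{aligned}
\tau(x)&:=\sup_j\big(1-2\eta_j-\operatorname{dist}(x,I_j)\big),\\
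g_k(x)&:=\max\Big\{-1,\ 1-\operatorname{dist}\Big(x,\bigcup_{j\ge k}I_j\Big)\Big\},\\
r(x)&:=\Big(\sup_k\min\{\tau(x),g_k(x),-g_{k+2}(x)\}\Big)^+,\\
h_k(x)&:=[g_k(x)]_{r(x)}.
\end{aligned}$$
The sequence $(g_k(x))_k$ is nonincreasing. If $r(x)>0$, it is eventually negative, so the supremum defining $r(x)$ is attained at some $q$. Then $h_k(x)=r(x)$ for $k\le q$ and $h_k(x)=-r(x)$ for $k\ge q+2$.

In all cases, therefore, $\mu_k(x):=\frac12(h_k(x)-h_{k+1}(x))$ defines a nonnegative sequence $\mu(x)$ supported on two consecutive indices. It satisfies $h_k(x)=H_k\mu(x)$, where
$$H_k\mu:=\sum_{l\ge k}\mu_l-\sum_{l<k}\mu_l.$$
The difference of two such sequences changes sign at most once. Hence
$$\|\mu-\mu'\|_1=\max_k|H_k\mu-H_k\mu'|.\tag{6}$$
In particular, $\|\mu(x)-\mu(x')\|_1\le\|x-x'\|$. So for $1\le i<m$ the mapping
$$R_ix:=\sum_k\mu_k(x)\,e_{\max\{k,i+1\}}$$
is nonexpansive. It vanishes where $\tau\le0$, and $\tau(x)+\tau(-x)\le0$ by (5). Thus the odd mapping $S_ix:=R_ix-R_i(-x)$ equals $R_i$ on $\{\tau(x)\ge\tau(-x)\}$, and it is nonexpansive by the gluing principle. Put $S_i:=I$ for $i\ge m$.

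Now let $x=(1-s)e_j+se_{j+1}\in I_j$ with $j<m$. Let $\mu^0$ have the entries $1-s$ and $s$ at $j$ and $j+1$. Then $H_k\mu^0$ equals $1$, $2s-1$ or $-1$, according as $k\le j$, $k=j+1$ or $k\ge j+2$. By (5), $|g_k(x)-H_k\mu^0|\le\eta_j$ for all $k$, and so $1-2\eta_j\le r(x)\le1$. Now (6) gives $\|\mu(x)-\mu^0\|_1\le2\eta_j=c_{j+1}$.

Since $\tau(x)>0$, we have $S_ix=R_ix$ for $i\le j$. So (1) holds with $a_j=e_j$ and $b_j=e_{j+1}$. Take $T:=G$ from lemma 2.1. □

Recall that a norm is *locally uniformly convex* if $2\|x\|^2+2\|x_n\|^2-\|x+x_n\|^2\to0$ implies $x_n\to x$.

**Corollary 2.6.**

1. *Every infinite dimensional Banach space $X$ has an equivalent norm for which there are an odd nonexpansive $T:X\to X$ and a point $x$ such that $(T_\lambda^nx)$ converges weakly for no $\lambda\in(0,1)$. If $X$ is separable, the norm can be taken locally uniformly convex.*
2. *If $X$ contains an isomorphic copy of $\ell_1$, such $T$ and $x$ exist for every equivalent norm.*
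3. *$X$ has a uniform rate in some equivalent norm if and only if $X$ is superreflexive.*

**Proof:** 1. Take a biorthogonal system $(u_k,u_k^*)_{k\ge0}$ with both sequences bounded, and put $v_k:=u_k+(-1)^ku_0$ for $k\ge1$. For small $\gamma>0$ the equivalent norm
$$|x|:=\max\Big\{\gamma\|x\|,\ \sup_{1\le k_1<\dots<k_4}\sum_{i=1}^4|u_{k_i}^*(x)|\Big\}$$
gives each $v_k$ the value $1$, and each signed sum of four distinct $v_k$ the value $4$. Apply theorem 2.5 with $m=\infty$ and large $J$. Then $u_0^*$ diverges along the orbit.

If $X$ is separable, the system can be chosen so that the $u_k$ have dense span and the $u_k^*$ separate points [19]. We adapt Kadec's renorming. Let $X_n:=\operatorname{span}\{u_0,\dots,u_n\}$ and let $(p_i)$ enumerate the seminorms
$$|x|,\qquad\operatorname{dist}_{|\cdot|}(x,X_n),\qquad\max\{|x|,|f(x)|\},$$
where $f=Nu_k^*$ or $f=Nu_k^*+u_l^*$ with integers $N,k\ge1$ and $l\ge0$. Each $p_i$ takes the above values $1$ and $4$ once the indices of the $v_k$ are large. Choose $w_i>0$ with sum $1$ such that $\|x\|_*^2:=\sum w_ip_i(x)^2$ defines an equivalent norm. After normalization, a sparse subsequence of $(v_k)$ with alternating parities satisfies (4) for $\|\cdot\|_*$. So theorem 2.5 applies as before.

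Suppose that $2\|x\|_*^2+2\|x_n\|_*^2-\|x+x_n\|_*^2\to0$. Then $p_i(x_n)\to p_i(x)$ and $p_i(x+x_n)\to2p_i(x)$ for all $i$. The distance seminorms show that $(x_n)$ is relatively compact. Each cluster point $y$ satisfies $p_i(y)=p_i(x)=p_i(\frac{x+y}2)$. If $u_k^*(x)\ne0$ for some $k\ge1$, then for large $N$ the corresponding functionals satisfy $|f(x)|>|x|$, and hence $f(y)=f(x)$. This gives $y=x$. Otherwise $x$ and $y$ lie in the one-dimensional space $X_0$, and again $y=x$.

2. By James's distortion theorem (see [7]), for any positive $\delta_i\downarrow0$ there are $e_i\in B_X$ with $\|\sum_{j\ge i}t_je_j\|\ge(1-\delta_i)\sum_{j\ge i}|t_j|$ for all $i$ and all $(t_j)\in\ell_1$. Take $\delta_i=c_{i+2}/8$ and $J=5$. The orbit then has a subsequence equivalent to the unit vector basis of $\ell_1$.

3. A superreflexive space has an equivalent uniformly convex norm by Enflo's theorem (see [21]), so [14] applies. If $X$ is not superreflexive, then no equivalent norm is J-convex (see [21], Chapter 11). That is, for all $n$ and $\delta>0$ there are $e_0,\dots,e_n\in B_X$ with
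$$\Big\|\sum_{i\le k}e_i-\sum_{i>k}e_i\Big\|>n+1-\delta\qquad(0\le k\le n).$$
Dropping terms, we obtain (4) for every finite $m$. With $J=5$ and $\lambda=1/2$, the iterates at the times $t_K:=N_5+\dots+N_{K-1}$, $5\le K\le m$, have mutual distances at least $1$. These times do not depend on $m$. Choose $g$ such that every interval $[n;n+g(n)]$ contains two of them. Then no number $\Phi(1,g)$ works for all $m$. □

We now construct the nonreflexive space. For a real sequence $x=(x(i))_{i\ge1}$ put
$$V_l(x):=\sup_{i_0\le\dots\le i_l}\sum_{j=1}^l|x(i_j)-x(i_{j-1})|,\qquad|x|^2:=\sum_{l\ge1}\frac{V_l(x)^2}{l^2}.$$
Let $E$ be the Banach space of all null sequences with $|x|<\infty$. Up to an equivalent norm, it is the space of null sequences in the interpolation space $(v_1,\ell_\infty)_{1/2,2}$ of [22], but we do not need this. On $E$ we have
$$\|x\|_\infty\le V_1(x),\qquad V_l(x)\le lV_1(x),\qquad V_l(x)\le\sqrt l\,|x|.$$
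A *$k$-front* is a finitely supported nonincreasing sequence which equals $1$ on $[1;k]$. A sequence of $k$-fronts with $k\to\infty$ is bounded in $E$ and tends pointwise to the constant $1$. So $E$ is not reflexive.

Fix an injection $L$ from the set of pairs $a<b$ of positive integers into $\{10^{4j}:j\ge1\}$, and define
$$\rho_k(x):=\sup_{k\le a\le b}\big(x(b)-x(a)\big),\qquad M(x):=\sup_{a<b}\Big(|x(b)-x(a)|+\frac{V_{L(a,b)}(x)}{\sqrt{L(a,b)}}\Big).$$
These functionals are sublinear, and $0\le\rho_k\le V_1\le M\le2|\cdot|$. From now on $E$ carries the equivalent norm given by
$$\|x\|^2:=|x|^2+100\,M(x)^2+\sum_{k\ge1}2^{-k}\big(\rho_k(x)^2+\rho_k(-x)^2\big).$$
The terms $\rho_k$ will force a divergent orbit to look like a front travelling to the right. The term $M$ will prevent a nonexpansive mapping from moving such a front.

**Lemma 2.7.** *Let $x_n\in E$ with $\|x_n\|\to d$ and $\|x_n+x_m\|\to2d$ as $n,m\to\infty$. Then, after passing to a subsequence, there are $p\in E$, $c\in\mathbb R$ and $n$-fronts $\chi_n$ with $\|x_n-p-c\chi_n\|\to0$.*

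**Proof:** The norm is the $\ell_2$-norm of a vector $Px$ of nonnegative sublinear functionals. Since $0\le P(x+y)\le Px+Py$ coordinatewise,
$$\|Px-Py\|_2^2+\|Px+Py-P(x+y)\|_2^2\le2\|x\|^2+2\|y\|^2-\|x+y\|^2.\tag{7}$$
Pass to a subsequence with a pointwise limit $z$. Then $|z|<\infty$, so $V_l(z)=O(\sqrt l)$, and $z(i)$ converges to some $c$. By symmetry assume $c\ge0$. Put $p:=z-c\in E$ and $u_n:=x_n-p$, so that $u_n\to c$ pointwise.

The numbers $\rho_k(\pm x_n)$ and $\rho_1(\pm u_n)$ differ by at most
$$2\sup_{i\ge k}|p(i)|+2\max_{i\le k}|u_n(i)-c|,$$
and similarly for sums of two terms. Applying (7) for fixed $k$ and then letting $k\to\infty$, we obtain
$$\rho_1(\pm(u_n+u_m))-\rho_1(\pm u_n)-\rho_1(\pm u_m)\to0.\tag{8}$$

We may assume that $\rho_1(u_n)\to r$, $\sup_iu_n(i)\to c+s$ and $\inf_iu_n(i)\to-t$. Then $0\le s,t\le r$, since $u_n(1)\to c$ and each $u_n$ is a null sequence. We claim that $r=0$.

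Given $n$, choose first $q$ and then $m$ large. Up to an arbitrarily small uniform error, $u_n+u_m$ equals $u_n+c$ on $[1;q]$ and $u_m$ from $q$ on. So, for such $m$ and $n\to\infty$,
$$\rho_1(u_n+u_m)\le\max\{r,s+t\}+o(1),\qquad\rho_1(-u_n-u_m)\le2c+s+t+o(1).$$
If $r>0$, the first estimate and (8) give $s=t=r$. For large $n$ the maximum of $u_n$ must then precede its minimum, since otherwise $\rho_1(u_n)\ge c+2r-o(1)$. Hence $\rho_1(-u_n)\to c+2r$. The second estimate and (8) give $2c+4r\le2c+2r$, a contradiction.

As $r=s=0$, the nonincreasing null sequence $i\mapsto\min\{c,\sup_{j\ge i}u_n(j)\}$ differs from $u_n$ by $o(1)$ in the supremum norm. Modifying an initial part and a tail, and passing to a subsequence, we find $n$-fronts $\chi_n$ with $\|u_n-c\chi_n\|_\infty\to0$. So $V_l(u_n-c\chi_n)\to0$ for each $l$.

By (7), the vectors $(V_l(x_n)/l)_l$ form a Cauchy sequence in $\ell_2$. Since $V_l(\chi_n)=1$, the series defining $|u_n-c\chi_n|^2$ have uniformly small tails. Hence $|u_n-c\chi_n|\to0$. □

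Define $D>0$ by $D^2:=103+4\sum_{l\ge2}l^{-2}$.

**Lemma 2.8.**

1. *If $\chi\ge\chi'$ are $k$-fronts, then $\|\chi-\chi'\|\le D+o(1)$, uniformly as $k\to\infty$.*
2. *For every $\varepsilon>0$ there are $\delta>0$ and $k$ with the following property. Let $g,h\in E$ and $t\in[0,1]$ satisfy*
$$\|g\|\le t(D+\delta),\qquad\|h-g\|\le(1-t)(D+\delta),$$
*and let $|h(a)|\le\delta$ and $|h(b)-1|\le\delta$ for some $k\le a<b$. Then*
$$\forall i\ \forall\theta\in\{0,1\}\ \big(|h(i)-\theta|\le\delta\to|g(i)-t\theta|\le\varepsilon\big).$$

**Proof:** 1. The sequence $h:=\chi-\chi'$ vanishes on $[1;k]$ and satisfies $V_1(h)\le1$ and $V_l(h)\le2$. A pair $a<b$ contributes to $M(h)$ at most $2/100$ if $b\le k$, and at most $1+2/\sqrt{L(a,b)}$ if $b>k$. Since $L$ is injective, $M(h)\le1+o(1)$. The claim follows.

2. Otherwise there is a sequence of counterexamples with $\delta\to0$ and $k\to\infty$. Along it, up to errors tending to $0$, we have $M(h)\ge V_1(h)\ge1$, $V_l(h)\ge2$ for $l\ge2$, and $\rho_j(\pm h)\ge1$ for $j\le k$.

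Put $Qx:=\big(V_1(x),\sqrt{\|x\|^2-V_1(x)^2}\big)$. Both components are seminorms. We may assume that $t$, $Qg$ and $Q(h-g)$ converge, say to $t_0$, $A$ and $B$. Then $A+B\ge(1,\sqrt{D^2-1})$ coordinatewise, whereas $\|A\|_2\le t_0D$ and $\|B\|_2\le(1-t_0)D$. The equality case of the triangle inequality in $\mathbb R^2$ gives
$$V_1(g)\to t_0,\qquad V_1(h-g)\to1-t_0.$$
If $h(i)\to1$, then $g(i)\le V_1(g)$ and $(h-g)(i)\le V_1(h-g)$ force $g(i)\to t_0$. In particular, $g(b)\to t_0$. If $h(i)\to0$, the same argument gives $g(b)-g(i)\to t_0$, so $g(i)\to0$. Both cases contradict the choice of the counterexamples. □

Fix $\delta\le1$ and $k$ which work for $\varepsilon=1/100$ in claim 2, with $k$ so large that the bound in claim 1 is at most $D+\delta/2$.

**Lemma 2.9.** *Let $C\subseteq E$ be convex and $R:C\to E$ nonexpansive. Assume that there are $x_n\in C$ and $n$-fronts $\chi_n$ with $\|x_n-\chi_n\|\to0$ and $\|Rx_n-x_n\|\to0$. Let $y\in C$ and let $\chi$ be a $k$-front with $\|y-\chi\|<\delta/2$. Then*
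$$\forall a\ \big(\chi(a)=0\to|(Ry)(a)-1|\ge\delta\big).$$

**Proof:** Put $w:=Ry$ and suppose that $\chi(a)=0$ and $|w(a)-1|<\delta$. Choose $b>a$ with $|w(b)|<\delta$, and put
$$L:=L(a,b),\qquad N:=L/2,\qquad\sigma:=2/\sqrt L.$$
Fix a free ultrafilter on $\mathbb N$ and write
$$\operatorname{Lim}:=\lim_{q_0}\lim_{n_1}\lim_{q_1}\cdots\lim_{n_L}\lim_{q_L}$$
for the iterated limit along it. This is the limit along an ultrafilter on the set of tuples, to which 'almost all' refers below. For almost all tuples, $\chi\le\chi_{n_1}\le\dots\le\chi_{n_L}$ and $q_0<\dots<q_L$.

By a *position* we mean either a fixed positive integer or one of the variables $q_l$. At fixed integers and at $q_l$ with $l<j$, the value of $x_{n_j}$ has limit $1$. At $q_l$ with $l\ge j$ it has limit $0$.

**Step 1:** *If $F=\sum_j\lambda_jx_{n_j}$ is a convex combination with fixed coefficients, then $\operatorname{Lim}(RF-F)(i)=0$ at every position $i$.*

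We use induction on the number of nonzero coefficients. For one coefficient this is the hypothesis. Otherwise choose $j<j'$ with $\lambda_j,\lambda_{j'}>0$, and put $s:=\lambda_j+\lambda_{j'}$ and $t:=\lambda_{j'}/s$. Let $F^0$ and $F^1$ result from $F$ by putting the whole weight $s$ on $j$ and on $j'$, respectively. Then
$$F=(1-t)F^0+tF^1,\qquad F^1-F^0=s(x_{n_{j'}}-x_{n_j}).$$
Put $g:=(RF-RF^0)/s$ and $h:=(RF^1-RF^0)/s$. By lemma 2.8.1, $\operatorname{Lim}\|g\|\le tD$ and $\operatorname{Lim}\|h-g\|\le(1-t)D$. By the induction hypothesis, $\operatorname{Lim}h(i)\in\{0,1\}$ at every position, with the value $0$ at $q_0$ and $1$ at $q_j$. Lemma 2.8.2, applied for arbitrary $\varepsilon$, gives $\operatorname{Lim}g(i)=t\operatorname{Lim}h(i)$. This completes the induction.

**Step 2:** We choose two points at which nonexpansivity will fail. Put
$$F:=\frac1N\sum_{j\text{ odd}}x_{n_j},\qquad F':=\frac1N\sum_{j\text{ even}}x_{n_j},$$
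$$y_t:=(1-t)y+tF,\qquad y_t':=(1-t)y+tF'.$$
We have $\operatorname{Lim}\|F-y\|<D+\delta$. By step 1, the values of $h:=RF-w$ at $a$, $b$ and $q_0$ have the limits $1-w(a)$, $1-w(b)$ and $1$. So lemma 2.8.2 applies to $h$ and $g:=Ry_t-w$. With $\varphi(t):=\operatorname{Lim}(g(b)-g(a))$ it yields
$$|\varphi(t)-t|\le0.02,\qquad\operatorname{Lim}(Ry_t)(q_0)\ge t-0.01.\tag{9}$$
Replacing $F$ by $F'$ only renames the variables in these limits. So (9) holds for $y_t'$ with the same function $\varphi$.

Now $\varphi(1)-\varphi(\frac12)\ge0.46$, and $1/(2\sigma)$ is an integer. Hence we can fix $t\in[\frac12,1-\sigma]$ with
$$\varphi(t+\sigma)-\varphi(t)\ge0.92\,\sigma.\tag{10}$$

**Step 3:** *For $v:=Ry_{t+\sigma}'-Ry_t$ we have $\operatorname{Lim}\|v\|\ge14\sigma$.*

Put $\alpha_l:=\operatorname{Lim}(Ry_t)(q_l)$ and $\alpha_l':=\operatorname{Lim}(Ry_{t+\sigma}')(q_l)$. For even $l\ge2$ the point $y_t$ does not depend on $n_l$, so $\alpha_l=\alpha_{l-1}$. Likewise $\alpha_l'=\alpha_{l-1}'$ for odd $l$. Moreover, $\alpha_L=\alpha_L'=0$ because the values of $R$ are null sequences. Using the points $q_0,\dots,q_L$ and (9), we get
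$$\operatorname{Lim}V_L(v)\ge\sum_{l=1}^L\big(|\alpha_l-\alpha_{l-1}|+|\alpha_l'-\alpha_{l-1}'|\big)\ge\alpha_0+\alpha_0'\ge0.98.$$
Together with (10), the pair $(a,b)$ gives
$$\operatorname{Lim}M(v)\ge0.92\,\sigma+0.98/\sqrt L=1.41\,\sigma.$$
The claim follows since $\|v\|\ge10M(v)$.

**Step 4:** *We have $\operatorname{Lim}\|y_{t+\sigma}'-y_t\|\le13\sigma$.*

For almost all tuples, $y_{t+\sigma}'-y_t=\sigma(F'-y)+t(F'-F)$ lies within $\sigma$ of $u:=\sigma h_1+th_2$, where
$$h_1:=\frac1N\sum_{j\text{ even}}\chi_{n_j}-\chi,\qquad h_2:=\frac1N\sum_{j=1}^N(\chi_{n_{2j}}-\chi_{n_{2j-1}}).$$
Again for almost all tuples, $0\le h_1\le1$, $h_1(a)=h_1(b)=1$ and $0\le h_2\le1/N\le0.01\,\sigma$. Both sequences have total variation at most $2$. Thus $V_l(h_2)\le\min\{l/N,2\}$, that is,
$$V_l(h_2)/\sqrt l\le\sigma\min\big\{\sqrt{l/L},\sqrt{L/l}\big\}.$$
The pair $(a,b)$ therefore contributes at most $(0.01+0.02+1)\sigma$ to $M(u)$. The code of any other pair differs from $L$ by a factor of at least $10^4$, so such a pair contributes at most $(1.01+0.02+0.01)\sigma$. Hence $M(u)\le1.04\,\sigma$.

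Furthermore, $|h_1|\le2$ and $|h_2|^2\le L/N^2+4/L=2\sigma^2$. So $|u|\le3.5\,\sigma$. Since $V_1(u)\le1.01\,\sigma$, we obtain
$$\|u\|^2\le|u|^2+100M(u)^2+2V_1(u)^2<(12\sigma)^2,$$
which proves the claim.

Steps 3 and 4 contradict the nonexpansivity of $R$. □

**Theorem 2.10.** *Let $C\subseteq E$ be closed and convex, and let $T:C\to C$ be nonexpansive and satisfy (W). If $x\in C$ and $\|T^{n+1}x-T^nx\|\to0$, then $(T^nx)$ converges strongly to a fixed point of $T$. In particular, the nonreflexive space $E$ has (BBR).*

**Proof:** Put $x_n:=T^nx$. We begin as in [1]. By (W), the sequence $(\|x_n\|)$ decreases to some $d$, and by asymptotic regularity
$$\|x_n+x_m\|\ge\lim_i\|x_{n+i}+x_{m+i}\|=2d.$$
Lemma 2.7 gives a subsequence with $\|x_{m_n}-p-c\chi_n\|\to0$.

*Case 1: $c=0$.* Then $p\in C$ is a fixed point of $T$. As $(\|x_n-p\|)$ is nonincreasing, $x_n\to p$.

*Case 2: $c\ne0$.* Conjugation by $z\mapsto(z-p)/c$ preserves nonexpansivity and asymptotic regularity, and we no longer need (W). So we may assume that $p=0$ and $c=1$. Choose $n\ge k$ with $\|x_{m_n}-\chi_n\|<\delta/2$, then $a$ with $\chi_n(a)=0$, and then $n'>n$ with $|x_{m_{n'}}(a)-1|<\delta$. The nonexpansive mapping $R:=T^{m_{n'}-m_n}$ satisfies $\|Rx_i-x_i\|\to0$ and sends $y:=x_{m_n}$ to $x_{m_{n'}}$. This contradicts lemma 2.9.

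Finally, if $T$ is odd and nonexpansive, then so is $T_\lambda$. It therefore satisfies (W), and it is asymptotically regular by [12]. □

**Corollary 2.11.** *Every linear contraction on a closed subspace of $E$ is mean ergodic. However, $E$ has no uniform rate in any equivalent norm.*

**Proof:** For a linear contraction $T$, the limit $p$ of $(T_{1/2}^nx)$ is a fixed point, and $x-p$ lies in the closure of the range of $I-T$. So the Cesàro means of $(T^nx)$ converge to $p$. The second claim follows from corollary 2.6.3. □

**Remark 2.12.** By [17] and the argument of [1], every separable reflexive space can be renormed to have (BBR). By corollary 2.6, no space containing $\ell_1$ can. Theorem 2.10 provides an example between these two classes. We do not know whether every separable space not containing $\ell_1$ has an equivalent norm with (BBR).
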